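# Dimension-Free Corruption Robustness in Offline Markov Games: Tractable for One Player, NP-Hard for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of states $S$ affects corruption robustness in offline tabular two-player zero-sum Markov games of horizon $H$. Suppose that an $\epsilon$-fraction of the data is corrupted, and that the clean data cover an equilibrium and its unilateral deviations with coefficient $C$. With unlimited computation, the suboptimality gap on large datasets is $O(CH^2\epsilon)$, whatever the size of the game. Our main result is that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every polynomial-time learner loses a further factor $S^{1-\eta}$, for every $\eta>0$. This holds with two actions per player, constant $C$, a unique equilibrium and oblivious contamination, even if the learner may output strategies with memory. The exponent is exact, since a form of pessimistic value iteration attains $O(CH^2S\epsilon)$. The loss is caused by the second player: with one player, a linear program attains an error independent of $S$.

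## 1 INTRODUCTION

Offline multi-agent reinforcement learning builds strategies from recorded play, and some of those records may be corrupted. In robust statistics, the benchmark for coping with corruption is an error that does not grow with the dimension. For mean estimation, this was long achieved only by intractable estimators, until Diakonikolas et al. (2016) and Lai et al. (2016) achieved it in polynomial time.

Offline reinforcement learning (RL) has appeared to be different. Zhang et al. (2022) gave an $\Omega(Hd\epsilon)$ lower bound for linear MDPs of dimension $d$. Nika et al. (2024) introduced the problem for zero-sum Markov games, and gave the same lower bound on a tabular game with $d=SAB$. Under coverage of the clean data, they state upper bounds whose tabular forms are $H^2d\sqrt{C\epsilon}$ and $CH^2d^{3/2}\epsilon$. These are vacuous once $\epsilon$ exceeds $1/S$.

However, the equilibrium in their lower bound passes through a state-action triple of data probability at most $1/d$, so that instance has $C\ge d$. It shows that poor coverage is costly, and leaves open whether size is costly when coverage is good. We therefore ask:

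*Can a large zero-sum game with good coverage be learned as robustly as a small one, and can this be done efficiently?*

The answer to the first part is yes, and the answer to the second is no. Our contributions are as follows (see also Table 1).

I. **No statistical price for size.** An inefficient estimator has error $O(CH^2\epsilon)$. The *value* of the game can be estimated to this accuracy in polynomial time.

II. **Computational lower bound.** Our main theorem shows that finding *strategies* with error $\mathrm{poly}(C,H)\,S^{1-\eta}\epsilon$ is NP-hard under randomized reductions. It applies to every efficient learner and every polynomial sample size.

III. **Matching algorithm.** Value iteration with a new bonus has error $O(CH^2S\epsilon)$, with no dependence on the numbers of actions.

IV. **One player and short horizons.** A linear program gives an error independent of $S$ for MDPs, and for games at a cost exponential in $H$. Under the randomized exponential time hypothesis, a cost of $2^{H^{\Omega(1)}}$ is necessary for games.

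| Task | Computation | Error as the sample size grows | Result |
|---|---|---|---|
| Equilibrium | Unlimited | $O(CH^2\epsilon)$ | Theorem 1 |
| Value of the game | Polynomial | $O(CH^2\epsilon)$ | Theorem 1 |
| Equilibrium | Polynomial | $\mathrm{poly}(C,H)S^{1-\eta}\epsilon$ is impossible | Theorem 2 |
| Equilibrium | Polynomial | $O(CH^2S\epsilon)$ | Theorem 3 |
| Equilibrium | Polynomial | $O(CH^3(A^H+B^H)\epsilon)$ | Theorem 4 |
| Optimal policy of an MDP | Polynomial | $O(CH^3\epsilon)$ | Theorem 4 |

*Table 1: Summary of results. The players have $A$ and $B$ actions. The third row assumes $\mathsf{NP}\not\subseteq\mathsf{BPP}$.*

## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The probability simplex on $\mathcal A$ is $\Delta(\mathcal A)$, and $\mathrm{TV}$ is total variation distance. Rounding down to a multiple of $1/K$ is written $\lfloor\cdot\rfloor_K$.

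### 2.1 Two-player Zero-sum Markov Games

A game has disjoint state sets $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and one terminal state forming $\mathcal S_{H+1}$. Let $S=\max_h|\mathcal S_h|$. The max and min players have action sets $\mathcal A$ and $\mathcal B$, of sizes $A$ and $B$.

A *triple* at step $h$ is an element $x=(s,a,b)$ of $\mathcal X_h=\mathcal S_h\times\mathcal A\times\mathcal B$. It produces an outcome $(r,s')\in\{0,1\}\times\mathcal S_{h+1}$ with law $P(\cdot|x)$. Rewards in $[0,1]$ reduce to this case by randomized rounding.

A strategy may use private randomness and all past states, actions and rewards. It is *Markov* if it draws each action independently from a distribution determined by the current state. For a pair $(\pi,\nu)$, let $V^{\pi,\nu}$ be the expected total reward and $d^{\pi,\nu}(x)$ the probability of visiting $x$.

### 2.2 Nash Equilibria and Performance Metrics

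Let $V^{\pi,*}=\inf_\nu V^{\pi,\nu}$ and $V^{*,\nu}=\sup_\pi V^{\pi,\nu}$. A Nash equilibrium (NE) is a Markov pair $(\pi^*,\nu^*)$ whose members are best responses to each other from every state. One always exists, and its value $V^*$ satisfies $V^{\pi,*}\le V^*\le V^{*,\nu}$ for all $\pi,\nu$. We measure performance by
$$\mathrm{SubOpt}(\pi,\nu)=V^{*,\nu}-V^{\pi,*}.$$

### 2.3 Offline Data and Corruption

The clean dataset consists of $K$ independent trajectories of a Markov behavior policy $\rho$, whose visit probabilities are $d^\rho(x)$. Our upper bounds hold against a strong adversary.

**Assumption 1 ($\epsilon$-contamination).** After inspecting the clean data, the adversary replaces, at each step $h$, at most $\epsilon K$ of the tuples $(s,a,b,r,s')$ by arbitrary tuples of that step.

Our lower bound needs only a weak adversary. Under *Huber $\epsilon$-contamination*, each trajectory is independently replaced, with probability $\epsilon$, by a draw from a distribution fixed in advance.

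## 3 PROBLEM FORMULATION

We use the standard coverage condition for offline games (Cui and Du, 2022a; Zhong et al., 2022), imposed on the clean data only.

**Assumption 2 (Unilateral coverage).** There are an NE $(\pi^*,\nu^*)$ and a number $C\ge1$ such that, for all $\pi,\nu,x$,
$$d^{\pi^*,\nu}(x)\le C\,d^\rho(x)\qquad\text{and}\qquad d^{\pi,\nu^*}(x)\le C\,d^\rho(x).$$

It is equivalent to require this for Markov deviations only, because maximizing a visit probability against a Markov opponent is an MDP.

A learner receives the state and action sets, $\epsilon$, $C$ and the corrupted data. It outputs programs that play strategies $(\hat\pi,\hat\nu)$. The learner is *efficient* if it and these programs run in randomized time polynomial in $S,A,B,H,K$ and the bit length of the numerical inputs. In particular, it may enumerate all states, and it may plan during play.

Given a failure probability $\delta$, our algorithms use any rational number
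$$\bar\epsilon\ \ge\ \epsilon+\sqrt{S^2AB/K}+\sqrt{\log(H/\delta)/K}.$$
Thus polynomially many trajectories suffice to take $\bar\epsilon=2\epsilon$.

Let $\hat\rho(x)$ be the number of occurrences of $x$ in the corrupted data, divided by $K$. Let $\hat P(\cdot|x)$ be the empirical law of its outcome, chosen arbitrarily if $\hat\rho(x)=0$. Values and visit probabilities in the *empirical game* $\hat P$ are written $\hat V$ and $\hat d$.

## 4 RESULTS UNDER UNLIMITED COMPUTATION

Consider the set of games
$$\mathcal M=\Big\{P':\ \sum_{x\in\mathcal X_h}\hat\rho(x)\,\mathrm{TV}\big(P'(\cdot|x),\hat P(\cdot|x)\big)\le2\bar\epsilon\ \text{ for all }h\Big\}.$$
Among Markov strategies, let $\hat\pi$ maximize $\min_{P'\in\mathcal M}V_{P'}^{\pi,*}$, and let $\hat\nu$ minimize $\max_{P'\in\mathcal M}V_{P'}^{*,\nu}$. This is model-based pessimism in the style of Uehara and Sun (2022).

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
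$$\mathrm{SubOpt}(\hat\pi,\hat\nu)\le10\,CH^2\bar\epsilon\qquad\text{and}\qquad|\hat V^*-V^*|\le2\,CH^2\bar\epsilon.$$

Backward induction computes $\hat V^*$ to within $H/K$ in polynomial time. An efficient learner can therefore tell what payoff it should be able to secure. We show next that it cannot secure that payoff.

## 5 RESULTS UNDER POLYNOMIAL-TIME COMPUTATION

### 5.1 The Lower Bound

The randomized exponential time hypothesis (rETH) states that no randomized algorithm solves 3-SAT on $N$ variables in time $2^{o(N)}$.

**Theorem 2.** *Fix $\eta\in(0,1)$ and an integer $c\ge2$. Consider games with $A=B=2$, $H\le S^\eta$ and a unique NE, in which only one player's action affects the transition at each state. The data are $K=S^c$ trajectories under Huber $\epsilon$-contamination, where $S^{-1}\le\epsilon\le S^{-1+\eta}$.*

*Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient learner has either of the following guarantees, with probability at least $2/3$, on all sufficiently large such instances:*

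*(a) $\mathrm{SubOpt}(\hat\pi,\hat\nu)\le1/100$ whenever Assumption 2 holds with $C\le S^\eta$;*

*(b) $\mathrm{SubOpt}(\hat\pi,\hat\nu)\le S^{-\eta}$ whenever Assumption 2 holds with $C=16$.*

*Under rETH, the same is true with the further restriction $H\le(\log S)^{c'}$, where $c'$ depends only on $\eta$.*

For $c\ge4$, Theorem 1 gives error $O(S^{-1+4\eta})$ on these same instances. Theorem 2 also excludes every guarantee of the usual form that is sublinear in $S$.

**Corollary 1.** *Fix any function $F$ and constants $c,\eta,\gamma>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient learner guarantees under Assumptions 1 and 2, with probability at least $3/4$, that*
$$\mathrm{SubOpt}(\hat\pi,\hat\nu)\le F(C)\,(ABH)^c\Big[(S^{1-\eta}\epsilon)^\gamma+S^cK^{-\gamma}\Big].$$

In particular, accepting a slower rate such as $\sqrt\epsilon$ does not remove the dependence on $S$.

**Idea of the proof.** A small amount of corruption can conceal a small set of bad states. The learner does not know where they are, but a best-responding opponent does. The learner is safe only if its strategy prevents the opponent from steering play into *any* small set. Assumption 2 promises that such a strategy exists, and we make it hard to find.

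The players repeatedly walk down a monotone circuit built from a 3-SAT formula. When they reach an input, the min player may add its label to a register. A satisfying assignment lets the max player confine the walks to a few labels, which keeps the register spread out. If the formula is unsatisfiable, the min player can force many different labels and steer the register. A register with many coordinates accounts for almost all of the state space, which gives the exponent $1-\eta$. Finally, we choose the contamination so that the observed data depend neither on the assignment nor on the concealed states.

### 5.2 A Matching Algorithm

For a nonnegative vector $w$ indexed by triples, define the bonus
$$\Gamma_h(w)=\min_{\lambda\ge0}\Big\{2\bar\epsilon\lambda+\sum_{x\in\mathcal X_h}\big(w(x)-\lambda\hat\rho(x)\big)_+\Big\}.$$
For $\xi\in\Delta(\mathcal A)$, let $w_{s,\xi,b}$ have entry $\xi(a)$ at $(s,a,b)$ for each $a$, and zero elsewhere.

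Algorithm 1 follows pessimistic minimax value iteration (Zhong et al., 2022; Nika et al., 2024). As in Cui and Du (2022b), its bonus is attached to a mixed action.

> **Algorithm 1: Value iteration with a state-wise corruption budget**
>
> 1. Set $\underline V=0$ at the terminal state.
> 2. For $h=H,\dots,1$ and each $s\in\mathcal S_h$:
>    - Let $U(s,\xi,b)=\sum_a\xi(a)\,\mathbb E_{\hat P(\cdot|s,a,b)}[r+\underline V(s')]-H\,\Gamma_h(w_{s,\xi,b})$.
>    - Choose $\hat\pi(s)\in\arg\max_\xi\min_bU(s,\xi,b)$.
>    - Set $\underline V(s)=\big(\lfloor\min_bU(s,\hat\pi(s),b)\rfloor_K\big)_+$.
> 3. Obtain $\hat\nu$ in the same way, exchanging the players and replacing $r$ by $1-r$.

**Theorem 3.** *Algorithm 1 is efficient and outputs Markov strategies. Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat\pi,\hat\nu)\le14\,CH^2S\,\bar\epsilon.$$

The factor $S$ appears because the algorithm charges the whole corruption budget at every state. Corollary 1 shows that no efficient method improves its exponent.

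### 5.3 One Player and Short Horizons

The budget can be shared between states when the opponent has few action sequences available.

**Theorem 4.** *There is an efficient learner that outputs a strategy $\hat\pi$ with memory and has the following guarantee. Under Assumption 1 and the first inequality of Assumption 2, with probability at least $1-\delta$,*
$$V^*-V^{\hat\pi,*}\le8\,CH^3B^H\bar\epsilon.$$
*Under both inequalities, applying it to both players gives $\mathrm{SubOpt}(\hat\pi,\hat\nu)\le8CH^3(A^H+B^H)\bar\epsilon$.*

**Remark 1.** If $B=1$, the game is an MDP and the hypothesis is coverage of a single optimal policy. The error is then $8CH^3\bar\epsilon$. Giving the opponent a second action thus raises the best polynomial-time exponent of $S$ from $0$ to $1$.

**Remark 2.** For $A=B=2$, Theorem 4 replaces the factor $S$ by $2^{O(H)}$. Under rETH, this cannot be reduced to $2^{H^\gamma}$ for some $\gamma>0$. To see this, apply Theorem 2(b) with $\eta=1/4$ and set $\gamma=1/(2c')$, so that $2^{H^\gamma}=S^{o(1)}$.

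## 6 DISCUSSION ON COVERAGE AND CORRUPTION ASSUMPTIONS

**Linear games.** With one-hot features, our games are linear Markov games with $d=SAB$. The low relative uncertainty (LRU) condition with constant $c_1$, used by Nika et al. (2024), then becomes Assumption 2 with $C=1/c_1$ and clean empirical frequencies in place of $d^\rho$.

In our hard instances, every triple has $d^\rho(x)\ge S^{-1-\eta}$. For $K\ge S^3$, a Chernoff bound therefore gives LRU with $c_1=1/(2C)$ with high probability. So the lower bound applies to linear games under LRU. An efficient guarantee of order $d^a\epsilon$ requires $a\ge1$, and one of order $d^a\sqrt\epsilon$ requires $a\ge1/2$.

**Corruption models.** Nika et al. (2024) allow $\epsilon KH$ replacements distributed freely over the steps. This includes Assumption 1, so Corollary 1 holds in their model. Our upper bounds hold there with $H\epsilon$ in place of $\epsilon$, provided that tuples keep their step. Our hard contamination changes states and actions as well as rewards, so it lies outside their setting of clean covariates.

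## 7 RELATED WORK

**Corruption-robust offline RL.** The closest works are Nika et al. (2024) and Zhang et al. (2022), discussed above. Ye et al. (2023) treat general function approximation under a cumulative corruption budget. Tran et al. (2025) replace the ambient dimension by the sparsity in sparse MDPs. Nika et al. (2026) study games with corrupted preference data and obtain dimension-dependent $\sqrt\epsilon$ bounds under unilateral coverage. Our lower bound shows that, for games, some dependence on dimension is forced by computation.

**Learning in Markov games.** With clean data, tabular zero-sum games can be learned efficiently under unilateral coverage (Cui and Du, 2022a,b). Liu et al. (2022) and Foster et al. (2023) prove hardness for no-regret and independent learning. Our task is centralized, and it would be easy if the model were known.

**Computational barriers to robustness.** Evidence of hardness in robust estimation has come from statistical query bounds (Diakonikolas et al., 2017) and small-set expansion (Hopkins and Li, 2019). Planning is hard under non-rectangular uncertainty (Wiesemann et al., 2013) and in multi-objective stochastic games (Chen et al., 2013). Hardness of one planning objective leaves open that a different estimator succeeds. Theorem 2 excludes all efficient estimators.

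**Monotone circuits and codes.** Our reduction uses a gap version of minimum monotone satisfying assignment. Dinur and Safra (2004) prove a subpolynomial gap. Umans (1999) proves a polynomial gap for circuits that need only compute a monotone function. Marx (2013) and Guruswami et al. (2026) treat the parameterized problem. We need different parameters, so we prove the required lemma in full. It combines Marx's conjunction over hash functions with folded Reed–Solomon codes (Guruswami and Rudra, 2008; Guruswami et al., 2009). The walk down the circuit is the classical evaluation game (see Karchmer and Wigderson, 1990).

## 8 CONCLUSION

Under unilateral coverage, the number of states has no statistical effect on the limiting corruption error of tabular zero-sum games. For efficient learners it costs a factor whose exponent is exactly one, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This cost is absent for MDPs and for estimating the value. We have not optimized the powers of $H$ or the sampling terms. It remains open whether the factor $2^{O(H)}$ for binary actions can be reduced to $2^{o(H)}$, and which structural limits on the opponent's influence restore tractability.

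# Appendix

## A Proofs of Section 4

### A.1 Auxiliary Results

Let $e(x)=\mathrm{TV}(\hat P(\cdot|x),P(\cdot|x))$. All of our upper bounds are proved on the event of the next lemma.

**Lemma 1.** *Under Assumption 1, with probability at least $1-\delta$, for every $h$,*
$$\sum_{x\in\mathcal X_h}d^\rho(x)e(x)\le2\bar\epsilon,\qquad\sum_{x\in\mathcal X_h}\hat\rho(x)e(x)\le2\bar\epsilon,\qquad\sum_{x\in\mathcal X_h}\big(d^\rho(x)-\hat\rho(x)\big)_+\le\bar\epsilon.$$

*Proof.* Let $\mu$ be the law of a clean tuple at step $h$. It has at most $2S^2AB$ atoms. By Cauchy–Schwarz, its expected TV distance from the clean empirical law is at most $\sqrt{S^2AB/K}$. By McDiarmid's inequality, this distance exceeds its mean by $\sqrt{\log(H/\delta)/K}$ with probability at most $\delta/H$. Corruption adds at most $\epsilon$.

Hence, with probability at least $1-\delta$, the corrupted empirical law $\hat\mu$ satisfies $\mathrm{TV}(\mu,\hat\mu)\le\bar\epsilon$ at every step. Passing to marginals gives the third inequality.

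Put $\Delta_x=\|d^\rho(x)P(\cdot|x)-\hat\rho(x)\hat P(\cdot|x)\|_1$. Then $\sum_{x\in\mathcal X_h}\Delta_x\le2\bar\epsilon$ and $|d^\rho(x)-\hat\rho(x)|\le\Delta_x$. By the triangle inequality, both $2d^\rho(x)e(x)$ and $2\hat\rho(x)e(x)$ are at most $\Delta_x+|d^\rho(x)-\hat\rho(x)|\le2\Delta_x$. Summing over $x$ gives the first two inequalities. ∎

We also use the standard simulation lemma.

**Lemma 2.** *For any games $P,P'$ and strategies $\pi,\nu$, the two trajectory laws have TV distance at most*
$$\sum_h\sum_{x\in\mathcal X_h}d_P^{\pi,\nu}(x)\,\mathrm{TV}\big(P(\cdot|x),P'(\cdot|x)\big).$$
*The two values differ by at most $H$ times this quantity.*

*Proof.* Give the players the same randomness in both games, and couple the outcomes optimally while the plays agree. The summand for $x$ bounds the probability that the plays first disagree in the outcome of $x$. The total reward lies in $[0,H]$. ∎

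### A.2 Proof of Theorem 1

By Lemma 1, $P\in\mathcal M$. For any $P'\in\mathcal M$ and any $h$,
$$\sum_{x\in\mathcal X_h}d^\rho(x)\,\mathrm{TV}\big(P'(\cdot|x),P(\cdot|x)\big)\le\bar\epsilon+\sum_{x\in\mathcal X_h}\hat\rho(x)\,\mathrm{TV}\big(P'(\cdot|x),P(\cdot|x)\big)\le5\bar\epsilon.$$
Lemma 2 and Assumption 2 now give $V_{P'}^{\pi^*,\nu}\ge V^*-5CH^2\bar\epsilon$ for every $\nu$. Therefore
$$V^{\hat\pi,*}\ge\min_{P'\in\mathcal M}V_{P'}^{\hat\pi,*}\ge\min_{P'\in\mathcal M}V_{P'}^{\pi^*,*}\ge V^*-5CH^2\bar\epsilon.$$
Adding the symmetric bound for $\hat\nu$ proves the first claim.

Taking $P'=\hat P$ and using the first inequality of Lemma 1 gives
$$\hat V^*\ge\hat V^{\pi^*,*}\ge V^*-2CH^2\bar\epsilon.\tag{1}$$
The same argument with $\nu^*$ bounds $\hat V^*$ from above. ∎

## B Proofs of Section 5

### B.1 Proof of Theorem 2

Fix an integer $k\ge2$ with $3k+3\le\eta k^2$. Let $\Phi$ be a 3-CNF formula on $N$ variables with no repeated clauses. We may assume that $N$ exceeds any given constant. We show that a learner with guarantee (a) or (b) decides whether $\Phi$ is satisfiable.

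#### Step 1: A monotone circuit

Choose a prime $q\in(N^{k+2},2N^{k+2}]$ and a generator $\zeta$ of $\mathbb F_q^\times$. Put
$$Y=\mathbb F_q^k,\qquad\ell=N^{k^2},\qquad\text{so that}\quad\ell\le|Y|\le N^{k^2+3k}.$$
Identify $u\in\{0,1\}^N$ with the polynomial $u(X)=\sum_iu_iX^{i-1}$. For $\beta\in\mathbb F_q$, define
$$\psi_\beta(u)=\big(u(\beta),u(\zeta\beta),\dots,u(\zeta^{k-1}\beta)\big)\in Y.$$
The next lemma uses the list-recovery argument of Guruswami and Rudra (2008) and Guruswami et al. (2009).

**Lemma 3.** *If $L\subseteq Y$ and $|L|<\ell$, then at most $|Y|$ vectors $u$ satisfy $\psi_\beta(u)\in L$ for all $\beta$.*

*Proof.* There are $\ell$ monomials in $k$ variables with all individual degrees below $N^k$. Hence some nonzero combination $Q$ of them vanishes on $L$. For $u$ as in the statement, the polynomial $Q(u(X),\dots,u(\zeta^{k-1}X))$ vanishes on $\mathbb F_q$. Its degree is below $kN^{k+1}<q$, so it is zero.

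Let $\omega$ be a root of $X^{q-1}-\zeta$ in an extension field. Then $\omega^{q^i}=\zeta^i\omega$, and so $u(\zeta^i\omega)=u(\omega)^{q^i}$. Thus $u(\omega)$ is a root of $Q(X,X^q,\dots,X^{q^{k-1}})$. Since the individual degrees of $Q$ are below $q$, this polynomial is nonzero and has degree below $q^k=|Y|$.

Finally, $\omega$ has the $q-1\ge N$ distinct conjugates $\zeta^i\omega$. Hence $u\mapsto u(\omega)$ is injective. ∎

For a circuit $f$ with inputs indexed by $Y$, write $f(L)$ for its output when exactly the inputs in $L$ are true.

**Lemma 4.** *In time $N^{O_k(1)}$ one can construct a circuit $f$ of AND gates, OR gates and constants, with inputs indexed by $Y$, such that:*

1. *if $\Phi$ is satisfiable, then $f(L^*)=1$ for some $L^*$ with $|L^*|<N^{k+4}$;*
2. *if $\Phi$ is unsatisfiable, then $f(L)=0$ whenever $|L|<\ell$.*

*Proof.* The circuit decodes assignments one bit at a time, and names each candidate by a fingerprint.

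Choose a prime $q'\in(2N^2|Y|^2,4N^2|Y|^2]$. For $\alpha\in\mathbb F_{q'}$, let $\mathrm{fp}_\alpha(u)=\sum_iu_i\alpha^{i-1}\in\mathbb F_{q'}$. Let $\Psi$ consist of the maps $\psi_\beta$ and the coordinate maps $\chi_j(u)=u_j\in\mathbb F_q$. All of these maps are linear in $u$. Let $\mathbf e_i$ be the $i$-th unit vector.

For each $\alpha$, we build gates indexed by $\varphi\in\mathbb F_{q'}$, by $\psi\in\Psi$, and by $y$ in the codomain of $\psi$. Let $G_0(\varphi,\psi,y)$ be the constant that is true exactly when $\varphi=0$ and $y=0$. For $i\in[N]$, set
$$\begin{aligned}
E_i(\varphi,\psi,y)&=\bigvee_{v\in\{0,1\}}G_{i-1}\big(\varphi-v\alpha^{i-1},\ \psi,\ y-v\,\psi(\mathbf e_i)\big),\\
D_i(\varphi)&=\bigwedge_{\beta\in\mathbb F_q}\ \bigvee_{y\in Y}\big(E_i(\varphi,\psi_\beta,y)\wedge[y\in L]\big),\\
G_i(\varphi,\psi,y)&=D_i(\varphi)\wedge E_i(\varphi,\psi,y).
\end{aligned}$$
Here $[y\in L]$ is the input indexed by $y$. View each clause as a set of pairs $(j,v)$, where $(j,v)$ stands for the literal $u_j=v$. Define
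$$f_\alpha=\bigvee_\varphi\ \bigwedge_{\text{clauses}}\ \bigvee_{(j,v)\in\text{clause}}G_N(\varphi,\chi_j,v),\qquad f=\bigwedge_\alpha f_\alpha.$$
This circuit has size $N^{O_k(1)}$.

*Part 1.* Let $u^*$ satisfy $\Phi$, and let $u^{(i)}$ be $u^*$ with all coordinates after the $i$-th set to zero. Take
$$L^*=\{\psi_\beta(u^{(i)}):i\in[N],\ \beta\in\mathbb F_q\},$$
which has size at most $Nq<N^{k+4}$. By induction on $i$, the gate $G_i(\mathrm{fp}_\alpha(u^{(i)}),\psi,\psi(u^{(i)}))$ is true for all $\alpha$ and $\psi$. Hence every $f_\alpha$ is true.

*Part 2.* Suppose that $|L|<\ell$ and $f(L)=1$. Define $\mathcal C_0=\{0\}$ and
$$\mathcal U_i=\mathcal C_{i-1}+\{0,\mathbf e_i\},\qquad\mathcal C_i=\{u\in\mathcal U_i:\psi_\beta(u)\in L\text{ for all }\beta\}.$$
Lemma 3 gives $|\mathcal U_i|\le2|Y|$. There are at most $2N|Y|^2$ pairs of distinct vectors lying in a common $\mathcal U_i$. Each pair has equal fingerprints for fewer than $N$ values of $\alpha$. So we can fix an $\alpha$ for which $\mathrm{fp}_\alpha$ is injective on every $\mathcal U_i$.

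We claim that whenever $G_i(\varphi,\psi,y)$ is true, some $u\in\mathcal C_i$ has $\mathrm{fp}_\alpha(u)=\varphi$ and $\psi(u)=y$. This is clear for $i=0$. Assume it for $i-1$. Then each true gate $E_i(\varphi,\psi,y)$ has such a witness $u\in\mathcal U_i$. By injectivity, this witness depends only on $\varphi$. If $D_i(\varphi)$ is also true, the same $u$ therefore has $\psi_\beta(u)\in L$ for every $\beta$, so $u\in\mathcal C_i$. This proves the claim.

Since $f_\alpha$ is true, some $\varphi$ passes every clause. By the claim, the unique $u\in\mathcal C_N$ with fingerprint $\varphi$ satisfies $\Phi$. ∎

Propagate the constants in $f$. If $f$ becomes a constant, Lemma 4 already decides $\Phi$. Otherwise, at polynomial cost, give every gate two children, possibly equal, and arrange the nodes in $n_f$ levels. The output is on the first level, the inputs are on the last, and the children of a gate are on the next level.

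#### Step 2: The reference game

Let $J$ be an integer, fixed below. We first define a layered *control graph* with $J$ blocks of $\ell$ rounds each. It has a node $(i,j,g)$ for every block $i\in[J]$, round $j\in[\ell]$ and circuit node $g$. The layers follow the order of blocks, rounds and levels. Each of these layers also has an *idle* node, and a single *final* node comes last.

Every non-final node has an owner and two outgoing edges, labelled $0$ and $1$.

- An OR gate is owned by the max player and an AND gate by the min player. The edges lead to the children of the gate, in the same round.
- An input $y$ is owned by the min player. Edge $0$ (*pass*) leads to the output gate of the next round. Edge $1$ (*take*) leads to the idle node of the next layer.
- An idle node is owned by the max player. Both edges lead to the next idle node.
- As an exception, all edges leaving the last layer of a block lead to the output gate in round one of the next block. After block $J$, they lead to the final node.

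The root is the output gate in round one of block one. Delete all nodes that are unreachable from it. Let $W$ be the largest layer size and $R$ the number of edges.

An *arena state* consists of a control node and a register $z\in Y^J$. Let $M=|Y|^J$. The action of the owner selects an edge. Taking input $y$ in block $i$ adds $y$ to $z_i$, and all other moves leave $z$ unchanged.

Given $p\in(0,1]$, the *reference game* $P_0$ has action sets $\{0,1\}$ and proceeds as follows.

- At $s_1$, action $b=0$ leads to a sink, in which play remains until the end. Action $b=1$ leads to a state $s_2$.
- At $s_2$, play enters the arena with probability $p$ if $a=0$, and with probability $1$ if $a=1$. Otherwise it moves to the sink.
- On entry, play starts at the root with a uniformly random register. It reaches the final node at step $H=J\ell n_f+3$, where the players act once more.
- Every reward is an independent fair coin.

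Thus $S=MW+1$.

**Behavior policy.** For each edge, fix one path from the root to the final node through that edge. Under the policy $\rho_0$, the owner of a node chooses each outgoing edge with probability proportional to the number of these $R$ paths that use it. All other actions are uniform, and all choices are independent.

Play enters the arena with probability at least $1/4$. Given entry, induction over the layers shows that each edge is traversed with probability equal to the fraction of paths using it, which is at least $1/R$. At each step the register is uniform and independent of the control path. Therefore
$$d^{\rho_0}(x)\ge\frac1{8MR}\ \text{ for arena triples},\qquad d^{\rho_0}(x)\ge\frac18\ \text{ for all other triples}.\tag{2}$$
Let $\mathbb Q_0$ be the trajectory law of $\rho_0$ in $P_0$. It can be sampled without knowing whether $\Phi$ is satisfiable.

**Parameters.** There is an integer $c_0=c_0(k)$ such that $H$, $R$ and $W+1$ are all at most $JN^{c_0}$. Take any $J$ with $c_0+2\le J\le N$, and put $Z=N^J$. Then $H$, $200R$ and $W+1$ are at most $Z$. Define
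$$t=\Big\lceil\frac{N|Y|}{\ell}\Big\rceil,\qquad\epsilon=\Big(\frac t{|Y|}\Big)^J,\qquad\Lambda=2RZ^{k+4},\qquad\iota=\frac{p\epsilon}{200H}.$$
We have
$$Z^{k^2}\le S\le Z^{k^2+3k+1},\qquad\frac1M\le\epsilon\le\Big(\frac{2N}\ell\Big)^J\le Z^{2-k^2},\qquad100\Lambda\le Z^{k+5}.$$
Since $Z^{3k+3}\le S^\eta$, it follows that
$$H\le S^\eta,\qquad100\Lambda\le S^\eta,\qquad S^{-1}\le\epsilon\le S^{-1+\eta}.\tag{3}$$
We use $p=1$ for part (a) and $p=1/\Lambda$ for part (b).

#### Step 3: The true game

Let $T=T_1\times\dots\times T_J$, where each $T_i\subseteq Y$ has size $t$, and let $\sigma\in\{0,1\}$. Note that $|T|=\epsilon M$. A *trap* is a triple at the final node with $z\in T$ and $a=\sigma$.

**Lemma 5.** *Suppose that $\Phi$ is satisfiable. For every $(T,\sigma)$, there are a game $P$ and a Markov behavior policy $\rho$ with the following properties.*

1. *The deterministic transitions of $P_0$ are unchanged in $P$. The transition at $s_2$ still depends only on $a$, and each of its probabilities changes by a factor in $[3/4,4/3]$.*
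2. *Given the triple, the reward is independent of the next state. Its mean is $0$ at traps and lies in $[\frac12-\iota,\frac12+\iota]$ elsewhere.*
3. *$\mathbb Q_0$ is a Huber $\epsilon$-contamination of the trajectory law $\mathbb Q$ of $\rho$ in $P$.*
4. *The game has a unique NE, and $V^*=H/2$.*
5. *Assumption 2 holds with $C=16p\Lambda$.*

*Proof.* Take $L^*$ from Lemma 4. Let $\nu^*$ always play $0$. At an OR gate, let $\pi^*$ choose the first edge whose child is true under $L^*$, if there is one. At the final node let it play $1-\sigma$. In all other cases let it play $0$.

Give traps the mean reward $0$. Give every other triple the mean reward
$$\tfrac12-\iota\,\mathbf 1\{a\ne\pi^*(s)\}+\iota\,\mathbf 1\{b\ne\nu^*(s)\}.$$
Rewards are drawn independently of transitions, which gives property 2.

We define the transitions and $\rho$ by a Doob transform. Let $\Omega$ be the event that the last triple is a trap and the last reward is $1$. For a state or a triple, let $\theta(\cdot)$ be the $\mathbb Q_0$-probability that $\Omega$ fails, given a visit to it. Set
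$$\rho(a,b|s)=\rho_0(a,b|s)\frac{\theta(s,a,b)}{\theta(s)},\qquad P(s'|x)=P_0(s'|x)\frac{\theta(s')}{\theta(x)},$$
where the second formula applies before step $H$. By the Markov property, these are probability distributions.

*Property 1.* Under $\mathbb Q_0$, the last action of the max player and the last reward are independent fair coins. So $\theta\in[3/4,1]$ at all states, and at all triples before step $H$. At step $H$, we have $\theta(x)=1/2$ for traps and $\theta(x)=1$ otherwise. Also, $\theta(s_2,a,b)$ does not depend on $b$. Property 1 follows.

*Property 3.* The factors $\theta$ telescope along a trajectory $\tau$, giving
$$\mathbb Q(\tau)=\mathbb Q_0(\tau)\,\frac{\theta(x_H)}{\theta(s_1)}\prod_{h=1}^H2P(r_h|x_h)\le\mathbb Q_0(\tau)\,\frac{(1+2\iota)^H}{\theta(s_1)}.$$
At a trap, the last factor of the product can be $2$, and it is cancelled by $\theta(x_H)=1/2$.

Given entry, the final register is uniform under $\mathbb Q_0$. Hence $\theta(s_1)\ge1-\epsilon/4$. Moreover,
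$$(1-\epsilon)(1+2\iota)^H\le e^{-\epsilon/2}\le1-\epsilon/4.$$
Thus $(1-\epsilon)\mathbb Q\le\mathbb Q_0$ pointwise. The contaminating distribution is $(\mathbb Q_0-(1-\epsilon)\mathbb Q)/\epsilon$.

*Property 4.* In the matrix of mean rewards at any state $s$, the action $\pi^*(s)$ is strictly dominant and $\nu^*(s)$ is the unique best reply to it. This pair has mean reward $1/2$. By backward induction, every state at step $h$ has value $(H-h+1)/2$. So each stage game is its reward matrix plus a constant, and its only equilibrium is $(\pi^*(s),\nu^*(s))$.

*Property 5.* Telescoping again gives $d^\rho(x)=d^{\rho_0}(x)\theta(x)/\theta(s_1)\ge d^{\rho_0}(x)/2$. By (2), we have $d^\rho(x)\ge1/16$ outside the arena. Since $p\Lambda\ge1$, both coverage inequalities hold there. Under $\nu^*$ the arena is never entered, so it remains to treat arena triples under $(\pi^*,\nu)$.

The output gate is true under $L^*$. Both children of a true AND gate are true, and $\pi^*$ selects a true child of a true OR gate. So every visited input lies in $L^*$, whatever $\nu$ does. At most one input is taken in each block. Hence the register always differs from its initial value by an element of $(L^*\cup\{0\})^J$, a set of size at most $Z^{k+4}$.

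Since $\pi^*(s_2)=0$, play enters with any given register with probability at most $4p/(3M)$. For an arena triple $x$, we conclude that
$$\frac{d^{\pi^*,\nu}(x)}{d^\rho(x)}\le Z^{k+4}\cdot\frac{4p}{3M}\cdot16MR\le16p\Lambda.\qquad∎$$

The proof also gives $d^\rho(x)\ge1/(16MR)\ge S^{-1-\eta}$ for all $x$, as used in Section 6.

#### Step 4: An efficient opponent

Define a strategy $\nu_T$ for the min player. It plays $b=1$ at $s_1$. Within block $i$, it keeps the set $L$ of inputs visited in earlier rounds of that block.

- At an AND gate, it moves to a child that is false under $L$, if there is one.
- At an input $y$, it takes if and only if $z_i+y\in T_i$.
- In all other cases it plays $0$.

This strategy is efficient and uses neither $\sigma$ nor a satisfying assignment.

Let $P_0^+$ be the reference game with entry at $s_2$ made certain. For a strategy $\pi$, let $\mathrm{hit}(\pi,T,\sigma)$ be the probability that $(\pi,\nu_T)$ ends at a trap in $P_0^+$.

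**Lemma 6.** *Suppose that $\Phi$ is unsatisfiable. Fix any strategy $\pi$, and draw $T_1,\dots,T_J,\sigma$ uniformly and independently. Then $\mathbb E\,\mathrm{hit}(\pi,T,\sigma)\ge0.45$.*

*Proof.* At the start of each round we have $|L|<\ell$, so $f(L)=0$. Both children of a false OR gate are false, and $\nu_T$ selects a false child of a false AND gate. Hence each round ends at an input outside $L$.

Fix a block $i$, and condition on all randomness except $T_i$. Play before block $i$ does not depend on $T_i$. Consider the continuation in which the min player chooses children as $\nu_T$ does, but always passes. It visits distinct inputs $y_1,\dots,y_\ell$ that do not depend on $T_i$. The actual play agrees with it until the first take.

So no take occurs in this block only if $T_i$ misses the $\ell$ distinct points $z_i+y_j$. This has probability at most $(1-t/|Y|)^\ell\le e^{-N}$. If a take occurs, then $z_i\in T_i$ from that step onward.

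The final register therefore lies in $T$ with probability at least $1-Je^{-N}\ge0.9$. The bit $\sigma$ is independent of $T$ and of the play, which gives the factor $1/2$. ∎

**Lemma 7.** *Suppose that $\Phi$ is satisfiable. In the game of Lemma 5, any pair with $\mathrm{SubOpt}(\pi,\nu)\le p/100$ has $\mathrm{hit}(\pi,T,\sigma)\le0.06$.*

*Proof.* Consider a play of $(\pi,\nu_T)$ that enters the arena, recorded up to and including the last actions. By properties 1 and 2, its probability in $P$ is at least $\frac34p(1-2\iota)^H\ge p/2$ times its probability in $P_0^+$. So in $P$, a trap is reached with probability at least $p\cdot\mathrm{hit}/2$. It follows that
$$V^{\pi,\nu_T}\le H\big(\tfrac12+\iota\big)-\tfrac p4\,\mathrm{hit}.$$
Using $V^{*,\nu}\ge V^*=H/2$ and $H\iota\le p/200$, we obtain
$$\frac p{100}\ge\mathrm{SubOpt}(\pi,\nu)\ge\frac p4\,\mathrm{hit}-\frac p{200}.\qquad∎$$

#### Step 5: The reduction

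Suppose that an efficient learner has guarantee (a) or (b), and choose $p$ accordingly. Run the following test.

1. Draw $K=S^c$ trajectories from $\mathbb Q_0$. Give them to the learner together with $\epsilon$ and $C=16p\Lambda$, and obtain $\hat\pi$.
2. Independently draw $T_1,\dots,T_J$ and $\sigma$ uniformly.
3. Simulate one play of $(\hat\pi,\nu_T)$ in $P_0^+$. Report "unsatisfiable" if it ends at a trap.

We run the learner and its output with their polynomial time bounds, using action $0$ if either fails. The test then takes time $S^{O(1)}$ on every formula. All sampling probabilities are rational, and sampling them with fair coins causes an exponentially small error.

If $\Phi$ is unsatisfiable, then Lemma 6 applies, because $\hat\pi$ is independent of $(T,\sigma)$. The test reports "unsatisfiable" with probability at least $0.45$.

If $\Phi$ is satisfiable, condition on $(T,\sigma)$. By Lemma 5 and (3), the learner's input is distributed exactly as contaminated data from an instance covered by its guarantee. In case (a), $C=16\Lambda\le S^\eta$ and the promised error is $p/100$. In case (b), $C=16$ and the promised error is $S^{-\eta}\le p/100$. By Lemma 7, the test reports "unsatisfiable" with probability at most $1/3+0.06<0.4$.

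A constant number of repetitions therefore decides 3-SAT with bounded error.

Taking $J=c_0+2$ gives $S=N^{O(1)}$, and hence $\mathsf{NP}\subseteq\mathsf{BPP}$. Taking $J=\lceil\sqrt N\rceil$ gives running time $2^{O(\sqrt N\log N)}$, which contradicts rETH. In this second case $\log S\ge\sqrt N$, so $H\le N^{c_0+1}\le(\log S)^{2c_0+2}$. ∎

### B.2 Proof of Corollary 1

Choose $\eta'\in(0,1)$ with $(c+1)\eta'<\gamma(\eta-\eta')$. Choose an integer $c''\ge2$ with $\gamma c''>2c+1$. Consider the instances of Theorem 2(b) with parameters $\eta'$ and $c''$.

Since $\epsilon K\ge S$, a Chernoff bound shows that at most $2\epsilon K$ trajectories are replaced, except with probability $e^{-S/3}$. Outside that event, Assumption 1 holds at level $2\epsilon$. Run the supposed learner at that level. With probability at least $3/4-e^{-S/3}$, its error is at most
$$F(16)\,(4S^{\eta'})^c\Big[(2S^{\eta'-\eta})^\gamma+S^{c-\gamma c''}\Big]=o(S^{-\eta'}).$$
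This contradicts Theorem 2(b). ∎

### B.3 Proof of Theorem 3

We first record the properties of the bonus.

**Lemma 8.** *The function $\Gamma_h$ is positively homogeneous and subadditive. On the event of Lemma 1, every $w\ge0$ satisfies*
$$\sum_{x\in\mathcal X_h}w(x)e(x)\ \le\ \Gamma_h(w)\ \le\ 3C\bar\epsilon+\sum_{x\in\mathcal X_h}\big(w(x)-Cd^\rho(x)\big)_+.$$

*Proof.* Homogeneity and subadditivity follow by scaling and adding the minimizers $\lambda$. For the left inequality, multiply $w\le\lambda\hat\rho+(w-\lambda\hat\rho)_+$ by $e\in[0,1]$, sum, and apply Lemma 1. For the right inequality, take $\lambda=C$ and use
$$(w-C\hat\rho)_+\le(w-Cd^\rho)_++C(d^\rho-\hat\rho)_+.\qquad∎$$

*Efficiency.* Each maximization in Algorithm 1 is a linear program. For each $b$, it has a variable $\lambda$ and slack variables for the positive parts. The rounding keeps all bit lengths polynomial.

*Pessimism.* By induction, $\underline V\in[0,H-h+1]$ on $\mathcal S_h$. Define
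$$Q(s,\xi,b)=\sum_a\xi(a)\,\mathbb E_{P(\cdot|s,a,b)}[r+\underline V(s')].$$
Lemma 8 gives
$$Q(s,\xi,b)-2H\,\Gamma_h(w_{s,\xi,b})\le U(s,\xi,b)\le Q(s,\xi,b).\tag{4}$$
Since $Q\ge0$, we get $\underline V(s)\le\min_bQ(s,\hat\pi(s),b)$. Backward induction then gives $\underline V(s_1)\le V^{\hat\pi,*}$.

*Accuracy.* Let $\nu'(s)$ minimize $U(s,\pi^*(s),\cdot)$, and put $w_s=w_{s,\pi^*(s),\nu'(s)}$. By the choice of $\hat\pi(s)$ and by (4),
$$\underline V(s)\ge Q(s,\pi^*(s),\nu'(s))-2H\,\Gamma_h(w_s)-1/K.$$
Let $d(s)$ be the probability that $(\pi^*,\nu')$ visits $s$. Unrolling the inequality and using homogeneity gives
$$\underline V(s_1)\ge V^{\pi^*,\nu'}-2H\sum_h\sum_{s\in\mathcal S_h}\Gamma_h\big(d(s)w_s\big)-H/K.$$
Now $d(s)w_s\le d^{\pi^*,\nu'}\le Cd^\rho$ entrywise, so each of the at most $HS$ summands is at most $3C\bar\epsilon$. Also, $V^{\pi^*,\nu'}\ge V^*$ and $1/K\le\bar\epsilon$. Hence $V^{\hat\pi,*}\ge V^*-7CH^2S\bar\epsilon$. Adding the symmetric bound for $\hat\nu$ completes the proof. ∎

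### B.4 Proof of Theorem 4

The strategy remembers a promised continuation value, a device from repeated games (Abreu et al., 1990). We combine this with an occupancy program that penalizes weight not covered by the data, in the spirit of Zhan et al. (2022).

**The program.** Promises $v$ range over $\{0,1/K,\dots,H\}$, and only $v=0$ is allowed at the terminal state. Write $o=(r,s')$ for an outcome. The variables are $m(s,v,a)\ge0$ and $n(s,v,a,b,o,v')\ge0$. Put
$$m(s,v)=\sum_am(s,v,a),\qquad w(s,a,b)=\sum_vm(s,v,a).$$
We maximize
$$\sum_vv\,m(s_1,v)-H\sum_h\Gamma_h(w)$$
subject to $\sum_vm(s_1,v)=1$ and the following constraints, for all values of the free indices:
$$\sum_{v'}n(s,v,a,b,o,v')=m(s,v,a)\,\hat P(o|s,a,b),\tag{5}$$
$$\sum_{s,v,a,b,r}n\big(s,v,a,b,(r,s'),v'\big)=m(s',v')\quad\text{for nonterminal }s'\ne s_1,\tag{6}$$
$$\sum_{a,r,s',v'}n\big(s,v,a,b,(r,s'),v'\big)\,(r+v')\ge v\,m(s,v).\tag{7}$$
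With auxiliary variables for each $\Gamma_h$, this is a linear program of polynomial size. Constraint (6) sums over the opponent's actions, so that $m$ dominates the visit probabilities against every opponent.

**The strategy.** Given an optimal solution, $\hat\pi$ draws its first promise from $m(s_1,\cdot)$. At $(s,v)$ it plays $a$ with probability proportional to $m(s,v,a)$. After observing $b$ and $o$, it draws $v'$ with probability proportional to $n(s,v,a,b,o,v')$. If a normalizing sum is zero, it makes a fixed default choice.

**The objective is a lower bound on $V^{\hat\pi,*}$.** Fix any $\nu$ and consider play in the empirical game. We claim that each pair $(s,v)$ is visited with probability at most $m(s,v)$. This holds at step one.

Suppose that it holds at step $h$. Given $(s,v)$ and the opponent's action $b$, constraint (5) shows that $(a,o,v')$ has probability $n(s,v,a,b,o,v')/m(s,v)$, regardless of the earlier history. So the tuple $(s,v,a,b,o,v')$ occurs with probability at most $n(s,v,a,b,o,v')$. Constraint (6) then gives the claim at step $h+1$.

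Consequently $\hat d^{\hat\pi,\nu}\le w$, and pairs with $m(s,v)=0$ are never visited. By (7), the reward collected so far plus the current promise is a submartingale. The last promise is zero, so
$$\hat V^{\hat\pi,\nu}\ge\sum_vv\,m(s_1,v).$$
Apply Lemma 2 with $\hat P$ as the first game, and then Lemma 8. This gives
$$V^{\hat\pi,\nu}\ge\hat V^{\hat\pi,\nu}-H\sum_h\sum_{x\in\mathcal X_h}w(x)e(x)\ge\sum_vv\,m(s_1,v)-H\sum_h\Gamma_h(w).$$

**The optimum is large.** Set $v=0$ at the terminal state, and define backwards
$$v(s)=\Big\lfloor\min_b\sum_a\pi^*(a|s)\,\mathbb E_{\hat P(\cdot|s,a,b)}[r+v(s')]\Big\rfloor_K.$$
By (1),
$$v(s_1)\ge\hat V^{\pi^*,*}-H/K\ge V^*-3CH^2\bar\epsilon.$$

For a fixed action sequence $\mathbf b$ of the min player, let $\hat d^{\pi^*,\mathbf b}$ be the visit probabilities against that sequence in the empirical game. For $s\in\mathcal S_h$, set
$$m(s,v(s),a)=\pi^*(a|s)\sum_{\mathbf b\in\mathcal B^{h-1}}\hat d^{\pi^*,\mathbf b}(s),$$
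and set $m=0$ for all other promises. Define $n$ by placing all the mass in (5) on $v'=v(s')$. Then (6) holds by the definition of visit probabilities, and (7) holds by the definition of $v(s)$.

On $\mathcal X_h$, this solution has $w=\sum_{\mathbf b\in\mathcal B^h}\hat d^{\pi^*,\mathbf b}$. For each $\mathbf b$, the coverage hypothesis and Lemmas 1 and 2 give
$$\sum_{x\in\mathcal X_h}\big(\hat d^{\pi^*,\mathbf b}(x)-Cd^\rho(x)\big)_+\le\sum_{x\in\mathcal X_h}\big(\hat d^{\pi^*,\mathbf b}(x)-d^{\pi^*,\mathbf b}(x)\big)_+\le2CH\bar\epsilon.$$
Lemma 8 therefore gives $\Gamma_h(w)\le5CHB^h\bar\epsilon$. The objective value of this solution is at least
$$V^*-3CH^2\bar\epsilon-5CH^3B^H\bar\epsilon\ \ge\ V^*-8CH^3B^H\bar\epsilon.$$
This proves the bound for $\hat\pi$. Exchanging the players gives the corresponding bound for $\hat\nu$, and adding the two completes the proof. ∎
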